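\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E_\mu}
\newcommand{\cS}{\mathcal S}
\newcommand{\NFM}{\mathrm{NFM}}
\newcommand{\Cint}{C^{\mathrm{int}}}
\newcommand{\Ttr}{T^{\mathrm{tr}}}
\newcommand{\Timb}{T^{\mathrm{imb}}}
\newcommand{\Tfluc}{T^{\mathrm{fluc}}}
\newcommand{\Tgate}{T^{\mathrm{gate}}}

\begin{document}

\title[A Telescoping Proof of the Four-Source Recursion]
{A Telescoping Proof of the Four-Source Commutator Recursion in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a simpler proof of Nystr\"om's theorem that, at every hidden layer of
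a finite-width network, the sensitivity-covariance commutator is a sum of four
explicit skew-symmetric sources. We decompose the product of sensitivity and
covariance in place of their commutator. This product is a telescoping sum of
four terms. Subtracting the transpose and averaging yields the four sources,
their skew-symmetry, and the recursion simultaneously. No auxiliary lemma and
no product rule for commutators is used.

The partial sums also show exactly how the sources respond to a
function-preserving rescaling of two adjacent ReLU layers. If the transport
source is nonzero, its cancellation against the imbalance source can be made
arbitrarily strong while the commutator stays fixed.
\end{abstract}

\maketitle

\section{Introduction}

In a trained network, the Gram matrix of a layer's weights often resembles the
Average Gradient Outer Product (AGOP) at that layer
\cite{Radhakrishnan2024}. Nystr\"om \cite{Nystrom2026} studies whether these
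two matrices have a common eigenbasis. He traces the obstruction to the
\emph{internal commutator}
\[
\Cint_\ell=[Q_\ell,P_\ell],
\]
where \(Q_\ell\) is the averaged backward sensitivity and
\(P_\ell=W_\ell W_\ell^\top\) is the covariance generated by the weights. The
central theorem of that paper \cite[Theorem~4.1]{Nystrom2026} is the exact
recursion
\begin{equation}\label{eq:intro}
\Cint_\ell=\Ttr_\ell+\Timb_\ell+\Tfluc_\ell+\Tgate_\ell ,
\end{equation}
in which each term is skew-symmetric. The first term carries
\(\Cint_{\ell+1}\) back by one layer. The other three come from the imbalance
between neighboring layers, the dependence of the sensitivity on the input,
and the gates. This note simplifies the proof of that theorem.

The simplification rests on two observations. First, for symmetric matrices
\(A\) and \(B\),
\begin{equation}\label{eq:half}
[A,B]=AB-(AB)^\top .
\end{equation}
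Any decomposition of the product \(AB\) therefore gives a decomposition of the
commutator, and the pieces are skew-symmetric by construction. Second, the
decomposition of the product that gives \eqref{eq:intro} telescopes. With
layer indices suppressed, its terms are the four increments along the chain
\begin{equation}\label{eq:chain}
0
\xrightarrow{\ \mathrm{tr}\ } D\cS ND
\xrightarrow{\ \mathrm{imb}\ } D\cS PD
\xrightarrow{\ \mathrm{fluc}\ } DSPD
\xrightarrow{\ \mathrm{gate}\ } DSDP .
\end{equation}
Here \(D\) is the gate, while \(S\), \(\cS\), and \(N\) are the gradient outer
product, its average, and the weight Gram matrix of the next layer. The last
matrix in the chain has mean \(Q_\ell P_\ell\).

\subsection{Principal contributions}

\begin{enumerate}
\item
We prove the four-source theorem from the single sum \eqref{eq:chain}, with
the same sources and in the same generality as in \cite{Nystrom2026}. The
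original proof is already short and elementary, so the saving is modest in
length. It is a saving in structure: the product rule, the preliminary
commutator lemma, and the separate verification of skew-symmetry are no longer
needed.

\item
We read off from \eqref{eq:chain} how each source changes under an
adjacent-layer rescaling. The effect of this rescaling on the sources was
studied numerically in \cite{Nystrom2026}.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:related} describes the earlier proof and the origin of the
tools. Section~\ref{sec:pre} contains the definitions. The theorem is stated
and proved in Section~\ref{sec:main}. Section~\ref{sec:rescaling} treats
rescaling and is not needed for the proof. Section~\ref{sec:conclusion}
concludes.

\section{Relation to existing work}\label{sec:related}

The theorem, the choice of the four sources, and the terminology are due to
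Nystr\"om \cite{Nystrom2026}. His proof, the only one known to us, has four
steps. A preliminary lemma \cite[Lemma~4.1]{Nystrom2026} expresses
\([\cS,N]\) as a congruence image of \(\Cint_{\ell+1}\). The product rule for
three factors expands \([DSD,P]\). The commutator \([S,P]\) in the middle term
is then split into three by bilinearity, and the lemma is inserted. Finally,
skew-symmetry is checked, by a congruence argument for three sources and by a
direct computation for the fourth. Remark~\ref{rem:comparison} compares this
with the argument below.

The factorization \(\cS_\ell=W_\ell^\top Q_\ell W_\ell\) of the AGOP appears
earlier in the work of Beaglehole, Mitliagkas, and Agarwala
\cite{Beaglehole2024}. Their neural feature correlation is a normalized trace
of the product \(\cS N\) with which \eqref{eq:chain} begins.

The tools we use are standard. Identity \eqref{eq:half} is elementary linear
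algebra. Replacing one layer's Gram matrix by that of its neighbor and
collecting the errors is a familiar step for approximately balanced linear
networks; see Arora, Cohen, Golowich, and Hu \cite{Arora2019}. Regrouping a
product so that \(WW^\top\) gives way to \(W^\top W\) is also the main step in
the proof of the Neural Feature Ansatz for balanced deep linear networks by
Tansley, Massart, and Cartis \cite{Tansley2025}. Our contribution is the
observation that all four nonlinear sources, including the two-term gate
source, come from the increments of one chain of products.

\section{Preliminaries}\label{sec:pre}

We keep the notation of \cite{Nystrom2026}. In particular \([A,B]=AB-BA\), and
\(\E\) denotes the average over an input \(x\) whose law \(\mu\) is a
probability measure on \(\mathbb R^{m_0}\).

\subsection{Networks and gates}

Fix matrices \(W_\ell\in\mathbb R^{m_{\ell+1}\times m_\ell}\),
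\(0\le\ell\le L-1\), and a locally Lipschitz function
\(\sigma:\mathbb R\to\mathbb R\), applied coordinatewise. The network is given
by
\[
a_0=x,\qquad z_\ell=W_\ell a_\ell,\qquad
a_{\ell+1}=\sigma(z_\ell)\quad(\ell\le L-2),\qquad F=z_{L-1}.
\]
The output dimension \(m_L\) is arbitrary. For \(\ell\le L-2\), the gate is
\(D_\ell=\operatorname{diag}(\sigma'(z_\ell))\), where \(\sigma'\) is a fixed
measurable choice of derivative. For ReLU we take
\(\sigma'(s)=\mathbf 1_{\{s>0\}}\). Backpropagation gives the Jacobian
\(\mathcal J_\ell\) of \(F\) with respect to \(a_\ell\) as
\begin{equation}\label{eq:backprop}
\mathcal J_{L-1}=W_{L-1},\qquad
\mathcal J_\ell=\mathcal J_{\ell+1}D_\ell W_\ell\quad(\ell\le L-2).
\end{equation}

\subsection{Sensitivity, covariance, imbalance, and fluctuation}

The gradient outer product and the AGOP are
\(S_\ell=\mathcal J_\ell^\top\mathcal J_\ell\) and \(\cS_\ell=\E[S_\ell]\).
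The averaged backward sensitivity is
\[
Q_{L-1}=I,\qquad Q_\ell=\E[D_\ell S_{\ell+1}D_\ell]\quad(\ell\le L-2).
\]
Inserting \eqref{eq:backprop} into the definition of \(S_\ell\) and averaging,
we get
\begin{equation}\label{eq:factor}
\cS_\ell=W_\ell^\top Q_\ell W_\ell,\qquad 0\le\ell\le L-1.
\end{equation}
The covariance, the neural feature matrix, the imbalance, and the fluctuation
are
\begin{equation}\label{eq:defs}
\begin{aligned}
P_\ell&=W_\ell W_\ell^\top, &\qquad \NFM_\ell&=W_\ell^\top W_\ell,\\
\Delta_\ell&=P_\ell-\NFM_{\ell+1}, &\qquad R_\ell&=S_\ell-\cS_\ell .
\end{aligned}
\end{equation}
These four matrices are symmetric, as are \(D_\ell\), \(S_\ell\),
\(\cS_\ell\), and \(Q_\ell\).

We assume only that the averages defining \(Q_\ell\) and the four sources
below exist, as is implicit in \cite{Nystrom2026}. This is automatic if
\(\sigma'\) is bounded or if \(\mu\) is an empirical measure.

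\section{The four-source recursion}\label{sec:main}

The following is Theorem~4.1 of \cite{Nystrom2026}, including the extension to
vector outputs in Remark~3.1 of that paper. The weights are arbitrary, so it
holds at each time along any training trajectory.

\begin{theorem}[Nystr\"om]\label{thm:main}
Let \(\Cint_\ell=[Q_\ell,P_\ell]\). Then \(\Cint_{L-1}=0\). For
\(0\le\ell\le L-2\), the matrices
\begin{align*}
\Ttr_\ell&=\E\bigl[D_\ell W_{\ell+1}^\top\Cint_{\ell+1}W_{\ell+1}D_\ell\bigr],\\
\Timb_\ell&=\E\bigl[D_\ell[\cS_{\ell+1},\Delta_\ell]D_\ell\bigr],\\
\Tfluc_\ell&=\E\bigl[D_\ell[R_{\ell+1},P_\ell]D_\ell\bigr],\\
\Tgate_\ell&=\E\bigl[D_\ell S_{\ell+1}[D_\ell,P_\ell]
+[D_\ell,P_\ell]S_{\ell+1}D_\ell\bigr]
\end{align*}
are skew-symmetric, and
\[
\Cint_\ell=\Ttr_\ell+\Timb_\ell+\Tfluc_\ell+\Tgate_\ell .
\]
\end{theorem}

\begin{proof}
The first claim holds because \(Q_{L-1}=I\). For \(\ell\le L-2\), drop the
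index \(\ell\) from \(D,P,\Delta\) and the index \(\ell+1\) from
\(W,S,\cS,R\), and put \(N=W^\top W\). For every input \(x\),
\begin{equation}\label{eq:product}
DSDP=DW^\top Q_{\ell+1}P_{\ell+1}WD+D\cS\Delta D+DRPD+DS[D,P],
\end{equation}
since by \eqref{eq:factor} and \eqref{eq:defs} the right side is the
telescoping sum
\[
D\cS ND+D\cS(P-N)D+D(S-\cS)PD+DS(DP-PD).
\]
Apply to \eqref{eq:product} the linear map \(X\mapsto\E[X-X^\top]\), whose
values are skew-symmetric. Transposition reverses a product of symmetric
matrices. Hence the left side becomes \([Q_\ell,P_\ell]\), and the four terms
on the right become \(\Ttr_\ell\), \(\Timb_\ell\), \(\Tfluc_\ell\), and
\(\Tgate_\ell\), the last because \([D,P]^\top=-[D,P]\).
\end{proof}

The transpose is subtracted before the average is taken. Thus the proof
integrates only the expressions in the statement and needs no further moment
assumption.

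\begin{remark}\label{rem:comparison}
Both proofs use the definitions of \(\Delta\) and \(R\), which are part of the
statement. The other three steps listed in Section~\ref{sec:related} change as
follows. The product rule is not used: the two summands of the gate source,
which it produces separately, are here one increment and its negative
transpose. Skew-symmetry needs no argument of its own, since every source is
obtained in the form \(\E[X-X^\top]\). Of the preliminary lemma there remains
only the regrouping
\[
W^\top Q_{\ell+1}(WW^\top)W=(W^\top Q_{\ell+1}W)(W^\top W)
\]
in the first term of \eqref{eq:product}. Subtracting the transpose from the
same regrouping at layer \(\ell\) recovers Nystr\"om's transport identity
\([\cS_\ell,\NFM_\ell]=W_\ell^\top\Cint_\ell W_\ell\).
\end{remark}

\section{Rescaling and source cancellation}\label{sec:rescaling}

Consecutive increments in \eqref{eq:chain} contain the same matrix with
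opposite signs. For transport and imbalance this matrix is \(D\cS ND\), and it
can be scaled without moving the rest of the chain. Following
\cite{Nystrom2026}, we measure cancellation by
\[
\rho_\ell=\frac{\langle\Ttr_\ell,\Timb_\ell\rangle_F}
{\|\Ttr_\ell\|_F\,\|\Timb_\ell\|_F},
\qquad
\chi_\ell=\frac{\|\Cint_\ell\|_F}{\sum_\nu\|T_\ell^\nu\|_F},
\]
whenever the denominators are nonzero. The subscript \(F\) refers to the
Frobenius inner product, and \(\nu\) runs over the four sources.

\begin{proposition}\label{prop:rescaling}
Let \(\sigma\) be ReLU, \(0\le\ell\le L-2\), and \(c>0\). Replace
\((W_\ell,W_{\ell+1})\) by \((cW_\ell,c^{-1}W_{\ell+1})\), and mark the
resulting quantities with the argument \(c\). Then the network function,
\(\Cint_\ell\), \(\Tfluc_\ell\), and \(\Tgate_\ell\) are unchanged, while
\begin{equation}\label{eq:scaling}
\Ttr_\ell(c)=c^{-4}\Ttr_\ell,\qquad
\Timb_\ell(c)=\Timb_\ell+(1-c^{-4})\Ttr_\ell .
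\end{equation}
If \(\Ttr_\ell\ne0\), then \(\rho_\ell(c)\to-1\) and \(\chi_\ell(c)\to0\) as
\(c\to0\).
\end{proposition}

\begin{proof}
By positive homogeneity, \(z_\ell\) is multiplied by \(c\) and every other
\(z_j\) is unchanged. Hence the output, all gates, and \(Q_{\ell+1}\) are
unchanged. In the notation of the preceding proof, \(S\), \(\cS\), and \(N\)
are multiplied by \(c^{-2}\), and \(P\) by \(c^2\). Thus \(D\cS ND\) is
multiplied by \(c^{-4}\), while \(D\cS PD\), \(DSPD\), and \(DSDP\) stay
fixed. Applying \(X\mapsto\E[X-X^\top]\) to the increments of \eqref{eq:chain}
gives the stated invariances and \eqref{eq:scaling}.

Suppose that \(\Ttr_\ell\ne0\). By \eqref{eq:scaling},
\(c^4\Ttr_\ell(c)=\Ttr_\ell\) and \(c^4\Timb_\ell(c)\to-\Ttr_\ell\) as
\(c\to0\), so \(\rho_\ell(c)\to-1\). Finally,
\(\chi_\ell(c)\le c^4\|\Cint_\ell\|_F/\|\Ttr_\ell\|_F\to0\).
\end{proof}

For an example, take \(L=3\), let \(\mu\) be the point mass at
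\((1,1)^\top\), and set
\[
W_0=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad
W_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
W_2=\begin{pmatrix}1&1\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Both gates equal \(I\) and \(R_1=0\) at this point, so the gate and
fluctuation sources vanish. Since
\(\cS_1=\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)\),
\(\NFM_1=\operatorname{diag}(1,4)\), and \(P_0=\operatorname{diag}(1,9)\), we
find
\[
\Cint_0(c)=16J,\qquad \Ttr_0(c)=6c^{-4}J,\qquad
\Timb_0(c)=(16-6c^{-4})J .
\]
At \(c=1\) the two sources reinforce each other and \(\chi_0=1\). At
\(c=1/2\) they oppose each other and \(\chi_0=1/11\).

\begin{remark}
The experiment in \cite[Section~10.6]{Nystrom2026} applies this rescaling at
\(\ell=1\) with \(c=1/2,\,1,\,2\). The reported means of \(\rho_1\) are
\(-0.997\), \(-0.704\), and \(-0.091\), and transport is almost absent at
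\(c=2\). This agrees qualitatively with \eqref{eq:scaling}. Those values were
measured after training from the rescaled weights, however, and
Proposition~\ref{prop:rescaling} makes no claim about training.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The four-source recursion follows from the pointwise telescoping identity
\eqref{eq:product} by subtracting the transpose and averaging. This form of
the recursion also separates the quantities that depend on the relative scale
of two adjacent ReLU layers from those that do not. Transport and imbalance
can each depend on that scale, whereas their sum and the other two sources are
independent of it. Reporting \(\Ttr_\ell+\Timb_\ell\) alongside the individual
sources would therefore help to distinguish cancellation produced by training
from cancellation produced by the parametrization.

\end{document}
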